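# Saturated Particle Filter: Almost Sure Convergence over Long Horizons without Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Particle filters run for many time steps, whereas the convergence theorem for the improved Saturated Particle Filter (iSPF) concerns one fixed step. In this paper we prove almost sure convergence uniformly over the first $T_N$ steps, where $N$ is the number of particles, without assuming mixing, ergodicity or filter stability. We assume that the model generates the observations, that resampling uses conditionally independent draws at every step, and that the transition kernel is at most a constant multiple of the importance kernel. We also assume that certain integrals of maximized likelihoods are bounded. This holds for every finite-state system and for explicit classes of bounded saturated systems. Let $\tilde\epsilon_N$ be the nonincreasing bound on the weight discarded per step, and let $N_k$ be the least sample size whose horizon reaches $k$. The filter converges if $\sum_k(\log N_k/N_k+\tilde\epsilon_{N_k})<\infty$. Whenever this series diverges, it fails for a time-varying saturated system with three states. Thus the horizon can be $N/\log^{2+\eta}N$ for any $\eta>0$ if $\tilde\epsilon_N\le\log N/N$, and $\eta=0$ is impossible for this class.**

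## I. INTRODUCTION

The state of a stochastic dynamical system often has to be estimated from a long stream of noisy measurements. The Particle Filter (PF) does this by replacing the posterior distribution with $N$ weighted samples [1]. For systems whose state reaches a bound with positive probability, Stano, Lendek and Babuška introduced the Saturated Particle Filter (SPF) [2] and an improved version, the iSPF [3]. Before each resampling, the iSPF discards particles of total weight at most $\tilde\epsilon_N$. Theorem 3 of [3] states that, for $\tilde\epsilon_N=N^{-1/2}$ and under continuity assumptions, this filter converges almost surely at each fixed time.

Convergence at a fixed time has been studied extensively, also for unbounded test functions and weights [4]–[7]. The constants in these arguments acquire a new factor at every step. They typically grow exponentially, and then certify only about $\log N$ steps.

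Much longer horizons are available when the filter forgets its past. This has been established under strong mixing [8], [9] and under local minorization conditions [10], [11], and time averages are treated under ergodicity in [12]. Recently, Del Moral and Gerber [13] obtained horizons exponential in $N$ under local minorization and confinement by the likelihood. An infinite horizon is impossible in general [14]. Saturated systems fit this theory poorly, because their transition kernels have a moving atom and their signals need not be ergodic.

The closest work to ours concerns a different algorithm. Lindsten, Douc and Moulines [15] showed that the mixing rate of the particle Gibbs sampler stays controlled in probability when $N$ grows as a suitable superlinear power of the record length. They treat stationary models with bounded transition densities, under moment conditions. The idea of bounding ratios of future likelihoods by a martingale in the observations comes from their paper. Uniform bounds on the same ratios are assumed in [16].

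In this paper we determine how long the iSPF remains accurate when no forgetting is assumed. The observations are drawn from the model, and the filter resamples at every step with an importance kernel that dominates a fixed multiple of the transition kernel. First, we give a series test for almost sure convergence, uniformly over a growing horizon. Next, we show that this test is exact for the class of models with bounded Shtarkov integrals (Definition 4). Finally, we verify the assumptions for saturated kernels, which have no transition density. For the test system of [3] we obtain the horizon $\sqrt N/\log^{3/2+\eta}N$ at the discarding level $N^{-1/2}$, and $N/\log^{5/2+\eta}N$ at the level $\log N/N$, for any $\eta>0$. We know of no earlier almost sure result that reaches nearly linear horizons for all finite-state models, or for saturated systems of this kind.

Section II introduces the model and the filter. Section III bounds the error for a fixed observation record. Section IV contains the main theorem, its converse and the applications, and Section V summarizes the results.

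## II. PRELIMINARIES

### A. Bayesian Filter

The states and the observations take values in Borel spaces. The state space is denoted by $X$, and $dy$ is a $\sigma$-finite measure on the observation space. The model is

$$x_0\sim\pi_0,\qquad x_k\sim K_k(x_{k-1},\cdot),\qquad y_k\sim g_k(y|x_k)\,dy, \tag{1}$$

where $(x_k)$ is a Markov chain and the observations are independent given the chain. We call $(y_k)_{k\ge1}$ the *record* and put $\mathcal Y_n=\sigma(y_1,\dots,y_n)$. "Almost every record" refers to the law (1). We write $\mu f=\int f\,d\mu$, and $\|\cdot\|$ is the supremum norm.

The posterior distributions satisfy $\pi_k=\pi_{k-1}Q_k$, where

$$Q_k(x,dx')=\frac{K_k(x,dx')\,g_k(y_k|x')}{c_k},\qquad c_k=\pi_{k-1}K_k\,g_k(y_k|\cdot). \tag{2}$$

As a function of $y_k$, the number $c_k$ is the conditional density of $y_k$ given $\mathcal Y_{k-1}$. We consider only records with $0<c_k<\infty$ for all $k$. Almost every record has this property.

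### B. Saturated Particle Filter

*Definition 1 (Saturated Stochastic Dynamical System):* A real-valued model (1) is a *Saturated Stochastic Dynamical System* (SSDS) if

$$x_k=\min\big(F_k(x_{k-1},w_k),C(x_{k-1})\big),\qquad y_k=h_k(x_k)+v_k,$$

with independent noises $w_k,v_k$. Its *probability of saturation* is $q_k(x)=K_k(x,\{C(x)\})$.

Our results apply to the following class of filters, on any state space.

*Definition 2 (Trimmed Particle Filter):* Fix $\kappa\ge1$, $N\ge3$ and $\tilde\epsilon_N\in[0,1)$. Let $\bar\pi_0^N$ be the empirical measure of $N$ independent draws from $\pi_0$. Step $k\ge1$ has three stages.

1) *Propagation.* Given the past, draw $N$ independent pairs $(\xi^i,x_k^i)$. The laws of the ancestors $\xi^i$ average to $\bar\pi_{k-1}^N$, and $x_k^i\sim\tilde K_k(\xi^i,\cdot)$. The importance kernel $\tilde K_k$ may depend on the record and on all earlier particles. On the support of $\bar\pi_{k-1}^N$ it satisfies

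$$K_k(\xi,\cdot)\le\kappa\,\tilde K_k(\xi,\cdot). \tag{3}$$

Let $\pi_k^N$ give the points $x_k^i$ masses proportional to

$$\omega_k^i=g_k(y_k|x_k^i)\,\frac{dK_k(\xi^i,\cdot)}{d\tilde K_k(\xi^i,\cdot)}(x_k^i).$$

If all weights vanish, use equal masses.

2) *Trimming.* Choose, by any measurable rule, a set $\Omega$ with $\pi_k^N(\Omega)\ge1-\tilde\epsilon_N$. Put $\nu_k^N=\pi_k^N(\cdot\,|\Omega)$.

3) *Resampling.* Given the past, draw $N$ independent points whose laws average to $\nu_k^N$. Let $\bar\pi_k^N$ be their empirical measure.

Stage 3 includes multinomial, stratified and residual resampling. In Stage 1 each resampled particle may be used once, or the ancestors may be drawn afresh, as in the operator form of [3]. The ordinary PF has $\tilde\epsilon_N=0$.

The iSPF of [3, Theorem 3] is a special case. Its importance kernel changes the probability of saturation $q$ to $q^\alpha=q+\alpha$, where $\alpha$ is the value of a *detection function*, and rescales the unsaturated part. Following [3, (44)], for a constant $\epsilon\in(0,1)$ the detection function obeys

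$$-(1-\epsilon)\min_i q^i\le\alpha\le(1-\epsilon)\big(1-\max_i q^i\big),$$

where $q^i$ are the probabilities of saturation of the current particles. Hence $q^\alpha\ge\epsilon q$ and $1-q^\alpha\ge\epsilon(1-q)$, and (3) holds with $\kappa=1/\epsilon$. The trimming rule of the iSPF [3, (72)] takes

$$\Omega=\{x:\epsilon_0\le q_{k+1}(x)\le1-\epsilon_0\}, \tag{4}$$

with the largest $\epsilon_0$ for which $\pi_k^N(\Omega)\ge1-\tilde\epsilon_N$.

*Definition 3 (Error):* Given measurable functions $\varphi_k:X\to[0,1]$, which may depend on the record, put

$$e_k^N=\max_{\mu\in\{\pi_k^N,\,\nu_k^N,\,\bar\pi_k^N\}}|\mu\varphi_k-\pi_k\varphi_k|.$$

If $X\subset\mathbb R$, all upper bounds below also hold with $|\mu\varphi_k-\pi_k\varphi_k|$ replaced by the Kolmogorov distance between $\mu$ and $\pi_k$.

### C. Stochastic Systems Theory

We use two classical inequalities.

*Freedman's inequality* [17]. Let $M$ be a martingale with $M_0=0$, increments bounded in absolute value by $b$, and total conditional variance at most $v$. Then, for $t>0$,

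$$\mathbb P\Big(\max_j|M_j|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big). \tag{5}$$

*Ville's inequality.* A nonnegative supermartingale $V$ satisfies

$$\mathbb P\Big(\sup_nV_n\ge t\Big)\le\mathbb EV_0/t. \tag{6}$$

Suprema over $X$ of jointly Borel functions are upper semianalytic, and so are their partial integrals [18, Ch. 7]. All the suprema below can therefore be integrated with respect to completed measures.

## III. ASYMPTOTIC PROPERTIES OF THE SPF FOR A FIXED RECORD

In this section the record is fixed, and probabilities refer only to the filter. We bound the error over a whole time interval in terms of a single number.

### A. Theoretical results

For $1\le k\le n$, let $\ell_{k,n}(x)$ be the density of $(y_k,\dots,y_n)$ given $x_k=x$. It is defined by

$$\ell_{n,n}(x)=g_n(y_n|x),\qquad\ell_{k,n}(x)=g_k(y_k|x)\,K_{k+1}\ell_{k+1,n}(x). \tag{7}$$

Put $\bar\ell_{k,n}=\sup_x\ell_{k,n}(x)$ and

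$$A_{k,n}=\frac{\bar\ell_{k,n}}{c_k\cdots c_n},\qquad S_T=\max_{1\le n\le T}\sum_{k=1}^nA_{k,n}. \tag{8}$$

Let $H_{k,n}=Q_{k+1}\cdots Q_n1$, with $H_{n,n}=1$. By (2) and (7),

$$A_{k,n}=\|g_k(y_k|\cdot)H_{k,n}\|/c_k,\qquad1\le\|H_{k-1,n}\|\le A_{k,n}. \tag{9}$$

The lower bound holds because $\pi_{k-1}H_{k-1,n}=1$. It follows that $S_T\ge T$ and that, for $1\le n\le T$,

$$\sum_{k=1}^n\|H_{k,n}\|\le S_T,\qquad\sum_{k=0}^n\|H_{k,n}\|\le2S_T. \tag{10}$$

The next proof uses the standard martingale decomposition of the unnormalized filter [19]. A stopping argument makes the variance bound linear in $S_T$.

*Theorem 1 (Error for a fixed record):* Consider a trimmed PF and a horizon $T$ with $S_T<\infty$. With probability at least $1-4/N^2$,

$$\max_{k\le T}e_k^N\le21\sqrt{\frac{\kappa S_T\log N}{N}}+4\tilde\epsilon_NS_T. \tag{11}$$

*Proof:* Write $S=S_T$, and set

$$t=10\sqrt{\kappa S\log N/N},\qquad\delta=t+2\tilde\epsilon_NS.$$

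Since $e_k^N\le1$, we may assume that the right side of (11) is less than one. Then $\delta<1/2$ and $T\le S\le N$.

Let $Z_0=1$ and $Z_k=Z_{k-1}(Nc_k)^{-1}\sum_i\omega_k^i$. Consider the sequence of finite measures

$$\pi_0,\quad\bar\pi_0^N,\quad Z_1\pi_1^N,\quad Z_1\nu_1^N,\quad Z_1\bar\pi_1^N,\quad Z_2\pi_2^N,\ \dots \tag{12}$$

up to time $T$. The initial draw counts as a resampling stage at time $0$. Call a measure $\Gamma$ in (12), with time index $k$, *good* if $\Gamma H_{k,n}\le2$ for all $k\le n\le T$. In particular, a good measure has mass at most $2$. The measure $\pi_0$ is good. Stop the sequence at the first measure that is not good.

Fix $1\le n\le T$ and a measurable $\psi:X\to[0,1]$. Put $f_k=Q_{k+1}\cdots Q_n\psi$, so that $0\le f_k\le H_{k,n}$. Follow the value $U=\Gamma f_k$ along the stopped sequence, up to the end of step $n$. Its initial value is $\pi_0f_0=\pi_n\psi$. Every executed stage starts from a good measure, and acts on $U$ as follows.

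- After propagation at time $k$, $U$ is the sum of the $N$ conditionally independent terms $Z_{k-1}\omega_k^if_k(x_k^i)/(Nc_k)$. By (3) and (9), these lie in $[0,2\kappa A_{k,n}/N]$. Their conditional means add up to $Z_{k-1}\bar\pi_{k-1}^Nf_{k-1}$, the previous value of $U$.
- After resampling at time $k$, $U$ is a sum of $N$ conditionally independent terms in $[0,2\|H_{k,n}\|/N]$. Their conditional means again add up to the previous value of $U$.
- Trimming at time $k$ changes $U$ by at most $2\tilde\epsilon_N\|H_{k,n}\|$, because $\nu_k^N$ and $\pi_k^N$ are within $\tilde\epsilon_N$ in total variation.

Reveal the sampled terms one at a time and center them. Then $U-\pi_n\psi=M+R$, where $M$ is a martingale and $R$ collects the trimming changes. By (10), $|R|\le2\tilde\epsilon_NS$. The increments of $M$ are bounded by $2\kappa S/N$.

A variable with values in $[0,b]$ has variance at most $b$ times its mean. In each stage the means add up to at most $2$. Hence the total conditional variance of $M$ is at most

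$$\frac4N\Big(\kappa\sum_{k=1}^nA_{k,n}+\sum_{k=0}^n\|H_{k,n}\|\Big)\le\frac{12\kappa S}{N}.$$

Since $t<1/2$, inequality (5) gives

$$\mathbb P(\max|M|\ge t)\le2\exp\Big(-\frac{Nt^2}{25\kappa S}\Big)=2N^{-4}.$$

Apply this for each $n\le T$ to at most $2N$ functions $\psi$, including $1$ and $\varphi_n$. Outside an event of probability at most $4/N^2$, all the corresponding stopped processes satisfy $|U-\pi_n\psi|\le\delta$ throughout. Taking $\psi=1$ shows that $\Gamma H_{k,n}\le3/2$ along the stopped sequence, including its last measure. So no stopping occurs.

Consequently, for each chosen $\psi$ and each $\mu\in\{\pi_n^N,\nu_n^N,\bar\pi_n^N\}$,

$$|\mu\psi-\pi_n\psi|\le|Z_n\mu\psi-\pi_n\psi|+|Z_n-1|\le2\delta.$$

This proves (11) for $\varphi_n$. For the Kolmogorov distance, take as functions $\psi$ the indicators of the open and closed lower half-lines ending at the $N-1$ quantiles of $\pi_n$ of orders $i/N$. Monotonicity bounds the distance by $2\delta+1/N$, which is at most the right side of (11). ■

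### B. Practical considerations

If the likelihoods are bounded, then $S_T\le T\prod_{k\le T}\|g_k(y_k|\cdot)\|/c_k<\infty$. The Borel–Cantelli lemma then gives almost sure convergence at every fixed time whenever $\tilde\epsilon_N\to0$. This recovers the conclusion of [3, Theorem 3] under (3), without continuity or Feller assumptions.

The product bound is typically exponential in $T$. For particular records $S_T$ can itself be that large, because later data may confirm a state that earlier data made exponentially unlikely. We show next that the model rarely produces such records.

## IV. ASYMPTOTIC BEHAVIOR OF THE SPF OVER GROWING HORIZONS

### A. Motivation

The denominator of $A_{k,n}$ is the conditional density of $(y_k,\dots,y_n)$ given $\mathcal Y_{k-1}$. It cancels when we average over the record. What remains is the integral of a maximized likelihood, known in universal coding as the Shtarkov integral [20]. Roughly speaking, it counts the values of $x_k$ that the observations can tell apart. It can be bounded from an upper bound on the transition kernel alone, whereas mixing conditions need a lower bound.

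### B. Growth of the likelihood ratios

*Definition 4 (Shtarkov integrals):* For $k\ge1$, put

$$\Lambda_k(y_k)=\sup_{n\ge k}\int\bar\ell_{k,n}\,dy_{k+1}\cdots dy_n,\qquad D_k=\int\Lambda_k(y)\,dy,\qquad B_k=\frac{\Lambda_k(y_k)}{c_k}. \tag{13}$$

The variable $B_k$ is $\mathcal Y_k$-measurable, and $B_k\ge A_{k,k}\ge1$. Since $c_k$ is the conditional density of $y_k$,

$$\mathbb E[B_k|\mathcal Y_{k-1}]\le D_k. \tag{14}$$

We need two lemmas. The first adapts the martingale bound of [15], and the second is a maximal inequality of the type introduced in [21].

*Lemma 1:* For each $k$ there are $\mathcal Y_n$-measurable variables $M_{k,n}\ge A_{k,n}$, $n\ge k$, such that $M_{k,k}=B_k$ and $\mathbb E[M_{k,n+1}|\mathcal Y_n]\le M_{k,n}$.

*Proof:* For every $x$ we have $\int\ell_{k,m+1}(x)\,dy_{m+1}=\ell_{k,m}(x)$. Hence $\int\bar\ell_{k,m+1}\,dy_{m+1}\ge\bar\ell_{k,m}$, and the limit

$$\lambda_{k,n}=\lim_{m\to\infty}\int\bar\ell_{k,m}\,dy_{n+1}\cdots dy_m$$

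is an increasing one. It satisfies $\lambda_{k,n}\ge\bar\ell_{k,n}$ and $\lambda_{k,k}=\Lambda_k$. By monotone convergence, $\int\lambda_{k,n+1}\,dy_{n+1}=\lambda_{k,n}$. Put $M_{k,n}=\lambda_{k,n}/(c_k\cdots c_n)$. Then

$$\mathbb E[M_{k,n+1}|\mathcal Y_n]=\frac1{c_k\cdots c_n}\int_{\{c_{n+1}>0\}}\lambda_{k,n+1}\,dy_{n+1}\le M_{k,n}.\qquad■$$

*Lemma 2:* The following statements hold under the law of the record.

1) For $t>0$, $\mathbb P(S_T\ge t)\le t^{-1}\sum_{k\le T}D_k$.
2) Let $(r_k)$ be deterministic, positive and nonincreasing. If $\sum_kr_kB_k<\infty$ almost surely, then $r_TS_T\to0$ almost surely.

*Proof:* For 1), we may assume that the sum is finite. By Lemma 1 and (14),

$$\sum_{k\le n}M_{k,n}+\sum_{n<k\le T}D_k,\qquad0\le n\le T,$$

is a nonnegative supermartingale. Apply (6).

For 2), note that $r_k\to0$, because $B_k\ge1$. Each $B_k$ is finite almost surely, so (6), applied conditionally on $\mathcal Y_k$, gives $\sup_nM_{k,n}<\infty$ almost surely.

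Fix $\eta>0$ and $m\ge1$. For $k\ge m$, let $I_k$ be the indicator of the event $\{\sum_{j=m}^kr_jB_j\le\eta^2\}$. It is $\mathcal Y_k$-measurable. Define

$$V_n=\eta^2+\sum_{k=m}^nI_kr_k(M_{k,n}-B_k),\qquad n\ge m-1.$$

The term added at time $n=k$ is zero, so $V$ is a supermartingale by Lemma 1. Moreover, $\sum_kI_kr_kB_k\le\eta^2$, and therefore

$$V_n\ge\sum_{k=m}^nI_kr_kM_{k,n}\ge0.$$

By (6), $\mathbb P(\sup_nV_n\ge\eta)\le\eta$. Thus, with probability at least $1-\eta-\mathbb P(\sum_{j\ge m}r_jB_j>\eta^2)$,

$$\sup_n\sum_{k=m}^nr_kM_{k,n}\le\eta.$$

On this event the monotonicity of $(r_k)$ gives

$$r_TS_T\le r_T\sum_{k<m}\sup_nM_{k,n}+\eta,$$

and hence $\limsup_Tr_TS_T\le\eta$ almost surely on it. Let $m\to\infty$, and then $\eta\to0$. ■

### C. Almost sure convergence of the SPF over growing horizons

Let $(T_N)_{N\ge3}$ be a nondecreasing, unbounded sequence of positive integers, and let $(\tilde\epsilon_N)$ be nonincreasing. Define

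$$N_k=\min\{N\ge3:T_N\ge k\},\qquad r_k=\frac{\log N_k}{N_k}+\tilde\epsilon_{N_k}. \tag{15}$$

The sequence $(r_k)$ is positive and nonincreasing.

*Theorem 2 (Convergence over growing horizons):* Consider trimmed PFs for the model (1), with $\kappa$ independent of $k$ and $N$. Suppose that

$$\sum_kr_kB_k<\infty\quad\text{for almost every record.} \tag{16}$$

Then, for almost every record and for every joint law of the runs with different $N$,

$$\max_{k\le T_N}e_k^N\longrightarrow0\quad\text{almost surely.} \tag{17}$$

Condition (16) holds if $\sum_kr_kD_k<\infty$. In particular, if $\sup_kD_k<\infty$, then (17) holds whenever

$$\sum_{k\ge1}\Big(\frac{\log N_k}{N_k}+\tilde\epsilon_{N_k}\Big)<\infty. \tag{18}$$

*Proof:* By Lemma 2, almost every record satisfies $r_TS_T\to0$. Fix such a record. Since $N_{T_N}\le N$,

$$\Big(\frac{\log N}N+\tilde\epsilon_N\Big)S_{T_N}\le r_{T_N}S_{T_N}\longrightarrow0.$$

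So the right side of (11), with $T=T_N$, tends to zero. The exceptional probabilities $4/N^2$ are summable, and the Borel–Cantelli lemma gives (17). The last two assertions follow from (14). ■

The next theorem shows that neither term in (18) can be weakened.

*Theorem 3 (Exactness of the series test):* Suppose that the series (18) diverges. Then there is a time-varying SSDS with three states, Gaussian observation noise and $\sup_kD_k\le3$ that has the following property. Run the iSPF with $\alpha\equiv0$, the trimming rule (4) and multinomial resampling, independently for different $N$. For a fixed indicator test function and almost every record,

$$\limsup_{N\to\infty}\max_{k\le T_N}e_k^N\ge\tfrac12\quad\text{almost surely.}$$

*Proof:* Take $X=\{0,1,2\}$, $C\equiv2$, $x_0=0$, standard normal $v_k$, and $\varphi_k=\mathbf 1_{\{1\}}$. For odd $k$, put $\delta_k=r_{k+1}/16<1/8$ and $\beta_k=k+1/\delta_k$. Steps $k$ and $k+1$ are as follows.

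- Whatever the previous state, $x_k=1$ with probability $\delta_k$, and $x_k=0$ otherwise. The observation is $y_k=v_k$.
- If $x_k=1$, then $x_{k+1}=1$. Otherwise $x_{k+1}$ equals $0$ or $2$ with equal probabilities. The observation is $y_{k+1}=\beta_k\mathbf 1\{x_{k+1}=1\}+v_{k+1}$.

This is an SSDS. Bounding the supremum over $x$ by the sum over $x$ gives $D_k\le3$.

Call an odd time $k$ a *hit* if $x_k=1$. Since $(r_k)$ is nonincreasing, $\sum_{k\text{ odd}}\delta_k=\infty$. The hits are independent, so almost surely there are infinitely many. At a hit, the posterior odds of state $1$ at time $k+1$ equal

$$\frac{\delta_k}{1-\delta_k}\exp\big(\beta_k^2/2+\beta_kv_{k+1}\big).$$

Almost surely $|v_{k+1}|\le\beta_k/4$ for all large odd $k$, and these odds are then at least $\delta_ke^{\beta_k^2/4}\to\infty$. Fix a realization with infinitely many hits and with $\pi_{k+1}(\{1\})\ge1/2$ at all large hits.

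Let $p_N$ be the probability that $\max_{j\le T_N}e_j^N\ge1/2$. Take a large hit $k$, put $n=N_{k+1}$, and let $N\ge n$, so that $k+1\le T_N$. At time $k$ all weights are equal, and the number $J$ of particles in state $1$ is binomial with parameters $N$ and $\delta_k$.

We have $q_{k+1}(1)=0$ and $q_{k+1}(0)=1/2$. If $J\le N\tilde\epsilon_N$, rule (4) therefore leaves no particle in state $1$. In that case $\pi_{k+1}^N(\{1\})=0$, and so

$$p_N\ge\mathbb P(J\le N\tilde\epsilon_N).$$

There are two cases.

- If $\tilde\epsilon_n\ge\log n/n$, then $\delta_k\le\tilde\epsilon_n/8$. Markov's inequality gives $p_n\ge7/8$.
- Otherwise $\delta_k\le\log n/(8n)$. For $n\le N\le2n$ we get $p_N\ge(1-\delta_k)^N\ge e^{-2N\delta_k}\ge n^{-1/2}$.

In both cases $\sum_{N=n}^{2n}p_N\ge7/8$. Since $n\to\infty$ along the hits, $\sum_Np_N=\infty$. The second Borel–Cantelli lemma completes the proof. ■

### D. Practical considerations

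We now verify the assumptions of Theorem 2 and discuss the choice of the discarding level.

*1) Fixed saturation levels:* The simplest criterion is domination of the transition kernel.

*Proposition 1:* If $X$ is finite, then $D_k\le|X|$. If $K_{k+1}(x,\cdot)\le\mu_k$ for all $x$ and some finite measure $\mu_k$, then

$$D_k\le\mu_k(X)\int\sup_xg_k(y|x)\,dy.$$

*Proof:* Each $\ell_{k,n}(x)$ is a probability density in the observations. For finite $X$, use $\bar\ell_{k,n}\le\sum_x\ell_{k,n}(x)$. In the second case $\mu_k(X)\ge1$, and for $n>k$ equation (7) gives

$$\bar\ell_{k,n}\le\sup_xg_k(y_k|x)\cdot\mu_k\ell_{k+1,n}.$$

Integration over $y_{k+1},\dots,y_n$ yields $\Lambda_k(y)\le\mu_k(X)\sup_xg_k(y|x)$. ■

Finite-state models may thus be reducible, periodic or time-varying.

For a continuous example, let the state be $a_k(x_{k-1})+w_k$, clipped coordinatewise to a box $\prod_j[0,C_j]$. Suppose that the components of $w_k$ are independent, with densities bounded by $M$. For arbitrary measurable maps $a_k$, the kernel is dominated by $\bigotimes_j(\delta_0+\delta_{C_j}+M\,\mathrm{Leb}_{[0,C_j]})$. With uniformly bounded $h_k$ and a fixed nondegenerate Gaussian observation noise, we obtain $\sup_kD_k<\infty$.

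*2) State-dependent saturation levels:* When $C$ varies with the state, the atoms of the kernel move, and in general no finite measure dominates them. We use the first unsaturated transition instead.

*Proposition 2:* Let $X\subset\mathbb R$ be an interval, and let

$$K_k(x,dx')=q_k(x)\,\delta_{C(x)}(dx')+p_k(x'|x)\,dx'.$$

Assume that there are constants $\bar q$, $L\ge1$, $P\ge1$ and $V$ such that, for every $k$ and every interval $I\subset X$ of length $|I|\le1$:

1) $C:X\to X$ is $L$-Lipschitz, $q_k\le\bar q$, and $\bar qL<1$;
2) $\int\sup_{x\in I}p_k(x'|x)\,dx'\le P$;
3) $\int\sup_{x\in I}g_k(y|x)\,dy\le1+V|I|$.

Then

$$\Lambda_k(y)\le\frac{2Pe^V}{(1-\bar qL)^2}\,G_k(y),\qquad G_k(y)=\sum_{i\in\mathbb Z}\ \sup_{x\in X\cap[i,i+1)}g_k(y|x), \tag{19}$$

where empty cells contribute zero. If $X$ is bounded, then $\sup_kD_k<\infty$.

*Proof:* Expand (7) according to the number $j$ of consecutive saturated transitions after time $k$. With $C^l$ the $l$-th iterate of $C$, this gives

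$$\ell_{k,n}(x)\le\sum_{j=0}^{n-k}\bar q^{\,j}\prod_{l=0}^jg_{k+l}\big(y_{k+l}|C^l(x)\big)\,R_j\big(C^j(x)\big). \tag{20}$$

Here $R_{n-k}=1$, and for $j<n-k$,

$$R_j(z)=\int p_{k+j+1}(x'|z)\,\ell_{k+j+1,n}(x')\,dx'.$$

Fix $j$. Divide each cell $[i,i+1)$ into $m_j=\lceil(j+1)L^j\rceil\le2(j+1)L^j$ equal parts, and intersect them with $X$. For each resulting interval $I$ and each $l\le j$, the image $C^l(I)$ is an interval of length at most $1/(j+1)$.

Bound the supremum over $X$ of the $j$-th term of (20) by the sum of its suprema over these intervals. Within each interval, maximize every factor separately, and integrate over $y_{k+1},\dots,y_n$.

- By 3), the factors with $1\le l\le j$ contribute at most $(1+V/(j+1))^j\le e^V$.
- By 2), and because $\ell_{k+j+1,n}(x')$ integrates to one, the factor $R_j$ contributes at most $P$.
- The factors with $l=0$ sum over the intervals to at most $m_jG_k(y_k)$.

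The $j$-th term thus contributes at most $2Pe^V(j+1)(\bar qL)^jG_k(y_k)$. Summation over $j$ proves (19). Finally, if $X$ has finite length $|X|$, then 3) gives $\int G_k(y)\,dy\le(|X|+2)(1+V)$. ■

Condition 3) holds when the $h_k$ are uniformly Lipschitz and the observation noise has a fixed bounded unimodal density. Condition 2) holds when $F_k(x,w)=a_k(x)+w$ with the same properties of $a_k$ and of the process noise.

*3) An unbounded example:* The test system of [3] is

$$x_k=x_{k-1}+\min\big(w_k,\ \theta^{-1}\log2\big),\qquad y_k=x_k+v_k, \tag{21}$$

where $w_k$ is exponential with rate $\theta$ and $v_k\sim\mathcal N(0,\sigma^2)$. Its state drifts to infinity.

*Corollary 1:* For the system (21) with any prior on $\mathbb R$, condition (16) holds whenever $\sum_kr_k\sqrt{\log k}<\infty$. Hence so does the conclusion (17) of Theorem 2.

*Proof:* Proposition 2 applies with $L=1$, $\bar q=1/2$, $P=1+\theta+\log2$ and $V=(2\pi\sigma^2)^{-1/2}$. The functions $G_k$ are bounded by a constant depending only on $\sigma$. Therefore $B_k\le\Theta/c_k$ for a constant $\Theta$.

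Put $u_k=\theta^{-1}\log2+4\sigma\sqrt{\log k}$. Almost surely $|v_k|\le2\sigma\sqrt{\log k}$ for all large $k$. So the events $E_k=\{|y_k-y_{k-1}|\le u_k\}$ occur for all large $k$. Moreover, for $k\ge2$,

$$\mathbb E\big[\mathbf 1_{E_k}/c_k\,\big|\,\mathcal Y_{k-1}\big]\le\int_{|y-y_{k-1}|\le u_k}dy=2u_k.$$

Hence $\sum_{k\ge2}r_kB_k\mathbf 1_{E_k}$ has finite expectation. The remaining terms of (16) are finite, and there are finitely many of them. ■

*4) Choice of the discarding level:* Table I evaluates the series for the main choices of $\tilde\epsilon_N$. For example, $T_N\sim N/\log^{2+\eta}N$ gives $N_k\sim k\log^{2+\eta}k$. If $\tilde\epsilon_N\le\log N/N$, then $r_k$ is of order $1/(k\log^{1+\eta}k)$.

**TABLE I.** Horizons over which (17) holds, for every $\eta>0$

| Discarding level | Models with $\sup_kD_k<\infty$ | System (21) |
|---|---|---|
| $\tilde\epsilon_N=N^{-1/2}$, as in [3] | $\sqrt N/\log^{1+\eta}N$ | $\sqrt N/\log^{3/2+\eta}N$ |
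| $\tilde\epsilon_N=N^{-\gamma}$, $0<\gamma<1$ | $N^\gamma/\log^{1+\eta}N$ | $N^\gamma/\log^{3/2+\eta}N$ |
| $\tilde\epsilon_N\le\log N/N$ | $N/\log^{2+\eta}N$ | $N/\log^{5/2+\eta}N$ |

By Theorem 3, each entry of the middle column fails for some model when $\eta=0$. The level $N^{-1/2}$ therefore reduces the guaranteed horizon to roughly its square root. The level $\log N/N$ is the largest order at which the test (18) is the same as for an untrimmed filter term by term.

Theorem 1 and Lemma 2 also give a finite-sample guarantee. Suppose that $D_k\le D$ for all $k$, and let $\rho\in(0,1)$. With probability at least $1-\rho-4/N^2$ over the record and the run,

$$\max_{k\le T}e_k^N\le21\sqrt{\frac{\kappa DT\log N}{\rho N}}+\frac{4DT\tilde\epsilon_N}{\rho}.$$

## V. SUMMARY

We have extended the almost sure convergence of the iSPF from a fixed time to a growing horizon, without a mixing or stability assumption. In Section III the error over $T$ steps was bounded in terms of the sum $S_T$ of likelihood ratios. In Section IV a supermartingale argument showed that $S_T$ grows almost linearly when the Shtarkov integrals are bounded. For this class of models, the series test (18) is necessary and sufficient for convergence in all models of the class. The class contains all finite-state systems and the bounded saturated systems of Section IV-D.

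The long-horizon results require a record generated by the model, or by a law absolutely continuous with respect to it. They concern resampling by independent draws at every step, which is the setting of [3, Theorem 3]. They do not cover the systematic, adaptively triggered resampling in the implementation of [3]. Finally, exactness refers to the class as a whole, and the counterexample is time-varying. An individual system, including (21), may admit a longer horizon.
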